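# Personalized Multi-tier Federated Learning Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized multi-tier federated learning ties each device model to a team model, and each team model to the one above it. Its existing guarantees take the teams as given, although similarity between devices is seldom a hierarchy. We prove that suitably randomized teams can replace any similarity graph. For every graph on $n$ devices with Laplacian condition number $\kappa$, and every depth $H$, there is a random hierarchy whose Laplacian and inverse Laplacian are both at most $H\kappa^{1/(2H)}$ times those of the graph in expectation. This trade-off is optimal up to a universal constant through logarithmic depth. A polynomial-time construction attains the factor $O(\log n)$ at depth $O(\log n)$ for all edge weights. Consequently, one distribution over teams, fixed before any data are seen, makes every least-squares prediction of every device minimax optimal within $O(\log n)$. For convex Lipschitz losses, the worst-case statistical price of a fixed depth $H$ is $\Theta(n^{1/(2H)})$, even if teams and penalties are chosen in hindsight.

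## 1 Introduction

In federated learning (FL), devices train models together while keeping their data. Large deployments arrange the devices in teams under intermediate servers. Banerjee, Dadras, Yurtsever and Bhuyan [1] use this architecture for personalization. Their method, PerMFL, keeps a model at each device, at each team server and at the global server, and joins adjacent tiers by quadratic penalties.

Their analysis shows that the resulting objective can be minimized for given teams. It leaves open how the teams should be formed and whether the extra tier improves the learned models. Their experiments suggest that it does, and that random teams work well.

There is reason for doubt. Similarity may vary gradually with location, follow a social network, or depend on several overlapping attributes. Such relations form a graph, and a division into teams must separate some similar devices. One might expect multi-tier personalization to be accurate only when the devices really are clustered.

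We show that no cluster structure is needed, and we determine what each tier contributes. The **contributions** are the following.

1. We give a team formation rule, NestFL, based on nested random spanning forests. At depth $H$ it approximates every graph with distortion $H\kappa^{1/(2H)}$, and we prove a matching lower bound (Theorem 1).
2. We give a polynomial-time rule with depth and distortion $O(\log n)$, independently of the weights (Theorem 2). It is a spectral counterpart of the tree approximations known for distances and cuts.
3. For least squares, we show that the multi-tier solution is nearly minimax optimal for all designs, devices and test points at once (Theorem 3).
4. For convex Lipschitz losses, we find the optimal exponent of the worst-case ratio to the minimax risk at every fixed depth (Theorems 4 and 5).

| Architecture | Depth | Worst-case ratio to minimax risk |
|---|---|---|
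| Global and device models (pFedMe) | $1$ | $\Theta(n^{1/2})$ |
| Global, team and device models (PerMFL) | $2$ | $\Theta(n^{1/4})$ |
| Any fixed number of tiers | $H$ | $\Theta(n^{1/(2H)})$ |
| Logarithmically many tiers | $\lceil\ln n\rceil$ | $O(\log n)$ |

## 2 Related Work

**Multi-tier FL.** Hierarchical aggregation has been analyzed mainly for its effect on convergence [4, 5], and recent systems also personalize at several tiers [6]. The closest statistical result is due to Lyu, Hanzely and Kolar [3]. When the data follow a hierarchical linear model with known clusters, their three-tier objective recovers the best linear unbiased estimator. We drop the assumption that the truth is hierarchical.

**Personalized FL.** pFedMe [2] ties every device to one global model. The optimization complexity of this objective is studied in [7], and minimax rates for devices near a common center in [8]. Graph-regularized multi-task learning allows arbitrary similarity [9]. Its risk is bounded in [10] and analyzed for least squares in [11]. That penalty couples devices across any team boundary. We use the best risk attainable with the whole graph as our benchmark.

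**Trees that approximate graphs.** Random trees approximate distances [12, 13] and support oblivious routing [14, 15] with logarithmic or polylogarithmic loss. For Laplacians, low-stretch trees control a trace [16], and a reweighted random spanning tree gives a one-sided spectral bound [17]. Preconditioning in expectation [18] adds off-tree edges. To our knowledge, simultaneous bounds on the expected Laplacian and expected pseudoinverse of a tree, as in Theorems 1 and 2, are new.

Random spanning forests [19, 20] have been used for Tikhonov smoothing [21] and multiresolution analysis [22]. We take their first-moment identity from [20, 21] and nest them by a domination theorem for determinantal measures [23]. Other borrowed ideas are credited where they are used.

**Motivation.** The tiers of a network are usually chosen for communication. If they also define the statistical model, a designer needs to know how much accuracy this costs and how much another tier would recover.

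## 3 NestFL

There are $n\ge2$ devices. Their models are the rows $\theta_i$ of $\theta\in\mathbb R^{n\times d}$, and $\langle\theta,\theta'\rangle=\operatorname{tr}\theta^\top\theta'$. Matrices of size $n\times n$ act on the left. We write $\Pi_0=\mathbf 1\mathbf 1^\top/n$, and $A^+$ is the pseudoinverse of $A$.

### 3.1 Team formation

Similarity is given by a connected graph with weights $a_{ij}\ge0$. Its Laplacian $L$ satisfies
$$\langle\theta,L\theta\rangle=\sum_{i<j}a_{ij}\|\theta_i-\theta_j\|^2 .$$
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme nonzero eigenvalues of $L$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$.

A *hierarchy* $T$ is a rooted tree whose leaves are the devices. Each non-root node $v$ has a parent $p(v)$ and a penalty $c_v>0$. The *depth* is the largest number of edges between the root and a device. We write $i\in v$ if device $i$ lies in the subtree of $v$, and $|v|$ for the number of such devices. The Laplacian $L_T$ is defined by
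$$\langle\theta,L_T\theta\rangle=\min_{w:\ w_i=\theta_i\text{ for all devices }i}\ \sum_v c_v\|w_v-w_{p(v)}\|^2. \tag{1}$$
The minimization is over the team models and the global model.

**Definition 1.** A random hierarchy has *distortion* $g\ge1$ if
$$\mathbb E\,L_T\preceq gL\qquad\text{and}\qquad\mathbb E\,L_T^+\preceq gL^+ .$$

The first inequality will control bias: models that are smooth on the graph pay a small penalty. The second will control variance: the hierarchy pools data almost as strongly as the graph.

### 3.2 NestFL formulation

Let $\hat F(\theta)=\sum_i\hat F_i(\theta_i)$ be the total empirical loss. The multi-tier estimator is
$$\hat\theta=\arg\min_\theta\ \hat F(\theta)+\tfrac12\langle\theta,(L_T+\nu\Pi_0)\theta\rangle, \tag{2}$$
where $\nu\ge0$ is an optional ridge on the average model. Depth one gives pFedMe. Depth two, with $c_v$ proportional to $|v|$ within each tier, gives PerMFL with teams weighted by their size. This is exactly the objective of [1] when the teams have equal size and $\nu=0$.

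For $q>0$, let $\mathbf P_q$ be the following law on spanning forests $\Phi$ of the graph:
$$\mathbf P_q(\Phi)\ \propto\ \prod_{ij\in\Phi}a_{ij}\prod_{\text{components }C}q|C| .$$
Forests with different parameters can be drawn so that they are nested (Lemma 3).

> **Algorithm 1: NestFL**
>
> **Input:** the graph and a depth $H$.
>
> 1. Set $q_h=\lambda_{\min}\kappa^{h/H}$ for $h=0,\dots,H$.
> 2. Draw $\Phi_1\supseteq\dots\supseteq\Phi_{H-1}$ with $\Phi_h\sim\mathbf P_{q_h}$.
> 3. Put the global server in tier $0$, the components of $\Phi_h$ in tier $h$, and the devices in tier $H$. Link consecutive tiers by inclusion.
> 4. Give each node $v$ of tier $h\ge1$ the penalty $c_v=|v|\sqrt{q_{h-1}q_h}$.
>
> **Output:** the hierarchy $T$, to be used in (2).

**Remark 1.** Every team is connected in the graph. For $H=2$, step 2 is one run of Wilson's algorithm [19, 21]. For $H\ge3$ the nested coupling exists, but we claim no efficient sampler for it. Theorem 2 gives an efficient rule at every depth.

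**Remark 2.** Our results concern the minimizer of (2), however it is computed. For least squares, one upward and one downward pass suffice. Each node eliminates its model and sends its parent a quadratic function of $d$ variables.

### 3.3 Approximation guarantees

**Theorem 1 (Optimal distortion at each depth).**

(a) *For every graph and every $H\ge1$, Algorithm 1 has distortion $H\kappa^{1/(2H)}$.*

(b) *On the unweighted path with $n$ devices, and for $H\le\ln n$, every random hierarchy of depth at most $H$ has distortion at least $\frac1{25}H\kappa^{1/(2H)}$. On the same graph, depth $O(\log n)$ forces distortion $\Omega(\log n)$.*

*Proof sketch.* Averaging over the components of a forest drawn from $\mathbf P_q$ equals $q(q+L)^{-1}$ in expectation. Each tier therefore handles one band of the spectrum, and nesting lets the bands be added. On the path, the distortion bounds the length of a shallow tree through $n$ collinear points. The full proof is in Appendix B.

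**Theorem 2 (Polynomial-time team formation).** *For every graph one can compute $O(n\log n)$ hierarchies whose uniform mixture has either of the following guarantees:*

(a) *depth at most $1+\log_2n$ and distortion $O(\log n)$;*

(b) *any prescribed depth $H$ and distortion $O(\kappa^{1/(2H)}\log n)$.*

*The constants are universal. The running time is polynomial in $n$, $H$ and $\log\kappa$, with matrix operations in exact arithmetic.*

*Proof sketch.* A dual test of Definition 1 consists of Euclidean points and a vector-valued flow between them. A metric tree embedding reroutes this flow cheaply, and the rerouted flow determines the penalties. Matrix multiplicative weights combines the resulting trees. See Appendix C.

**Remark 3.** Randomness is necessary. On the $n$-cycle, a single hierarchy of any depth has distortion at least $\sqrt n/(2\pi)$ (Appendix B.3).

## 4 Results and Analysis

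### 4.1 Performance

First consider least squares. Device $i$ observes $y_i=X_i\theta_i+\xi_i$, with independent standard Gaussian noise. The fixed designs $X_i$ are arbitrary, subject only to $\sum_iX_i^\top X_i\succ0$. In particular, some devices may have no data. Let $X$ be the block-diagonal design, and use (2) with $\hat F(\theta)=\frac12\|y-X\theta\|^2$ and $\nu=0$. Set $\Theta=\{\theta:\langle\theta,L\theta\rangle\le1\}$. Other radii and noise levels follow by rescaling.

**Theorem 3 (Least squares).** *Let $T$ have distortion $g$ and be independent of the data. For every design the following hold.*

(a) *For every $x\in\mathbb R^{n\times d}$,*
$$\sup_{\theta\in\Theta}\mathbb E|\langle x,\hat\theta-\theta\rangle|\ \le\ 5g\,\inf_{\psi}\sup_{\theta\in\Theta}\mathbb E|\psi(y)-\langle x,\theta\rangle|,$$
*where $\psi$ ranges over all estimators that see all the data.*

(b) *Suppose $\theta$ is a common model plus a matrix with independent $N(0,L^+)$ columns. Then $\mathbb E\|X(\hat\theta-\theta)\|^2$ is at most $2g$ times the same risk of the posterior mean, computed with a flat prior on the common model.*

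Taking $x$ supported on one row gives the prediction of one device at one test point. The competitor $\psi$ may be tailored to that prediction, while the law of the teams depends only on the graph.

*Proof sketch.* Both inequalities of Definition 1 survive the addition of $X^\top X$. They then bound the bias and the variance. See Appendix D.

Next, let each device draw $m$ independent samples from its own distribution. Let the loss $f(\cdot\,;z)$ be convex and $1$-Lipschitz, let $\hat F$ be the sum of all $mn$ losses, and let $F=\mathbb E\hat F$. For $\mu,R>0$, the *excess risk* of $\hat\theta$ is
$$F(\hat\theta)-\min\{F(\theta):\langle\theta,(L+\mu\Pi_0)\theta\rangle\le R^2\}.$$
Let $\mathcal M$ be the minimax expected excess risk over all dimensions, losses and distributions. The competing learners know the graph and see all the data.

**Theorem 4 (Convex losses).** *For every graph and all $H,m,\mu,R$, there are a data-independent random hierarchy of depth $H$ and a value of $\nu$ for which (2) has expected excess risk at most*
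$$15\,H\min\{\kappa,n\}^{1/(2H)}\,\mathcal M .$$

*Proof sketch.* Stability bounds the risk through $L_T$ and $\operatorname{tr}L_T^+$. Any graph can first be replaced by one with condition number at most $n$, at a constant cost. See Appendix E.1.

### 4.2 Effect of the number of tiers

The exponent in Theorem 4 is optimal, even for hierarchies that depend on the sample and on the true distributions.

**Theorem 5 (Every tier matters).** *Let $H\ge1$, $M\ge8H^2$ and $m\ge1$ be integers. There is a graph with $n=2M^H$ and $\kappa=n/2$, and one convex $1$-Lipschitz problem with $\mu=1$ and $R^2=H$, such that:*

(a) *for every sample, every hierarchy of depth at most $H$ and every $\nu>0$, the excess risk of (2) is at least $2^{-14}H^{-7/2}\kappa^{1/(2H)}\mathcal M$;*

(b) *one fixed hierarchy of depth $H+1$, with a suitable $\nu$, has expected excess risk at most $10\mathcal M$.*

*Proof sketch.* One block of coordinates contains only noise and forces strong penalties. The other blocks contain signals shared at $H$ different scales. With strong penalties, a typical device needs a different ancestor for each scale, and the root cannot serve both groups at the largest scale. See Appendix E.2.

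## 5 Conclusions

With random teams and logarithmic depth, multi-tier personalization competes with any learner that uses an arbitrary similarity graph. At bounded depth, each additional tier gives a polynomial gain in the worst case. In particular, the team tier of PerMFL lowers the price from $n^{1/2}$ to $n^{1/4}$.

The graph is assumed known, and the upper bounds hold in expectation over the teams. Theorems 4 and 5 differ by a polynomial in $H$. We have not shown that the factor in Theorem 3 is sharp, or that distortion $\log n$ is necessary at unlimited depth.

## A Preliminaries and Supporting Lemmas

The kernels of $L$ and $L_T$ both consist of the constant vectors. Call a matrix $b$ with $n$ rows *balanced* if $\sum_ib_i=0$, and write $b(v)=\sum_{i\in v}b_i$.

**Lemma 1.** *For balanced $b$, $\ \langle b,L_T^+b\rangle=\sum_v\|b(v)\|^2/c_v$.*

*Proof.* The left side is $\max_\theta\{2\langle b,\theta\rangle-\langle\theta,L_T\theta\rangle\}$. Put $\delta_v=w_v-w_{p(v)}$ in (1). Balance gives $\langle b,\theta\rangle=\sum_v\langle b(v),\delta_v\rangle$. Now maximize over each $\delta_v$ separately. ∎

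**Lemma 2.** *Let $T$ have distortion $g$, and let $\Sigma\succeq0$ be an operator on $\mathbb R^{n\times d}$ with $L+\Sigma\succ0$. Then*
$$\mathbb E(L_T+\Sigma)\preceq g(L+\Sigma),\qquad\mathbb E(L_T+\Sigma)^{-1}\preceq g(L+\Sigma)^{-1}.$$

*Proof.* The first claim is immediate. For the second, write $x=Lz+\Sigma z$. For every $u$,
$$2\langle x,u\rangle-\langle u,(L_T+\Sigma)u\rangle\le\langle Lz,L_T^+Lz\rangle+\langle z,\Sigma z\rangle.$$
The maximum of the left side is $\langle x,(L_T+\Sigma)^{-1}x\rangle$. The right side has expectation at most $g\langle z,(L+\Sigma)z\rangle=g\langle x,(L+\Sigma)^{-1}x\rangle$. ∎

**Lemma 3 (Nested forests).** *Let $\Pi_\Phi$ be the orthogonal projection that averages over each component of $\Phi$.*

(a) *If $\Phi\sim\mathbf P_q$, then $\mathbb E\,\Pi_\Phi=q(q+L)^{-1}$.*

(b) *If $q_1\le\dots\le q_k$, there is a coupling with $\Phi_h\sim\mathbf P_{q_h}$ and $\Phi_1\supseteq\dots\supseteq\Phi_k$.*

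*Proof.* Let $D$ have one row $\sqrt{a_{ij}}(e_i-e_j)^\top$ per edge, so that $L=D^\top D$. For an edge set $\Phi$, the determinant $\det(D_\Phi D_\Phi^\top)$ vanishes if $\Phi$ contains a cycle. Otherwise it equals $\prod_{ij\in\Phi}a_{ij}\prod_C|C|$, by Cauchy–Binet. For any matrix $Z$, summing over row subsets gives $\sum_S\det(Z_SZ_S^\top)=\det(I+Z^\top Z)$. Hence
$$\mathbf P_q(\Phi)=\det(D_\Phi D_\Phi^\top/q)\big/\det(I+L/q). \tag{3}$$

(a) This identity is known [20, 21]; here is a short proof. Append a row $x^\top$ to $D/\sqrt q$. Adding that row to $\Phi$ multiplies the Gram determinant by the squared distance from $x$ to the row space of $D_\Phi$, which is $x^\top\Pi_\Phi x$. Thus
$$1+\mathbb E\,x^\top\Pi_\Phi x=\frac{\det(I+L/q+xx^\top)}{\det(I+L/q)}=1+x^\top(I+L/q)^{-1}x .$$

(b) By (3) and [23, eq. (2.12)], $\mathbf P_q$ is the determinantal measure with kernel $DD^\top(q+DD^\top)^{-1}$. This kernel decreases with $q$. If $0\preceq Q\preceq Q'\preceq I$, the determinantal measure with kernel $Q'$ stochastically dominates the one with kernel $Q$ [23, Theorem 2.9]. By Strassen's theorem, each consecutive pair of laws has a monotone coupling. Join these couplings into a Markov chain. ∎

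We also use the deterministic form of the theorem of Fakcharoenphol, Rao and Talwar, stated in terms of its partitions.

**Proposition 1 ([13]).** *Given a metric on $N\ge2$ points and weights $\omega\ge0$ on pairs, one can compute in polynomial time nested partitions $(\mathcal P_k)_{k\in\mathbb Z}$ with the following properties. The clusters of $\mathcal P_k$ have diameter at most $2^k$, there is a single cluster for large $k$, and*
$$\Lambda:=\sum_k2^k\sum_{S\in\mathcal P_k}\omega(\partial S)\le O(\log N)\sum_{\{x,y\}}\omega(x,y)\operatorname{dist}(x,y).$$
*Here $\omega(\partial S)$ is the total weight of the pairs with exactly one point in $S$.*

## B Distortion of NestFL

### B.1 Upper bound: proof of Theorem 1(a)

Let $\Pi_h$ be the projection that averages over each node of tier $h$, so $\Pi_H=I$. For balanced $b$,
$$\mathbb E(I-\Pi_h)\preceq L/q_h\quad(0\le h<H),\qquad \mathbb E\langle b,\Pi_hb\rangle\le q_h\langle b,L^+b\rangle\quad(0<h\le H). \tag{4}$$
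For $0<h<H$ this follows from Lemma 3(a), since $\lambda/(q+\lambda)\le\lambda/q$ and $q/(q+\lambda)\le q/\lambda$. The end cases follow from $q_0=\lambda_{\min}$ and $q_H=\lambda_{\max}$.

Put $\gamma_h=\sqrt{q_{h-1}q_h}$. In (1), let $w_v$ be the mean of the device models in $v$. Because the tiers are nested,
$$\langle\theta,L_T\theta\rangle\le\sum_{h=1}^H\gamma_h\|(\Pi_h-\Pi_{h-1})\theta\|^2\le\sum_{h=1}^H\gamma_h\langle\theta,(I-\Pi_{h-1})\theta\rangle.$$
Lemma 1 gives
$$\langle b,L_T^+b\rangle=\sum_{h=1}^H\gamma_h^{-1}\langle b,\Pi_hb\rangle. \tag{5}$$
Take expectations, apply (4), and use $\gamma_h/q_{h-1}=q_h/\gamma_h=\kappa^{1/(2H)}$. ∎

### B.2 Lower bound: proof of Theorem 1(b)

We reduce to a trade-off between depth and length of the kind studied in [24], and prove the version we need.

Let $\theta_i=i$, and let $b$ have columns $e_i-e_{i+1}$. Then $\langle\theta,L\theta\rangle=\langle b,L^+b\rangle=n-1$, and $\|b(v)\|\ge1$ whenever $|v|<n$. Let $w$ attain (1), and put $\ell_v=|w_v-w_{p(v)}|$ and $W=\sum_{|v|<n}\ell_v$. By Lemma 1 and the AM–GM inequality,
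$$\langle\theta,L_T\theta\rangle+\langle b,L_T^+b\rangle\ge2W .$$
Distortion $g$ therefore implies $\mathbb EW\le gn$.

Fix a tree of depth at most $H$. Rank the children of each node $0,1,2,\dots$ in order of decreasing size. Let $t$ be the average, over devices, of the sum of the ranks along the path from the root.

**Step 1: $W\ge nt/3$.** For $s\in[1,n)$, group the devices by their lowest ancestor of size greater than $s$. Let $N_v(s)$ be the size of the group of $v$. The total distance from $N$ distinct integers to any point is at least $(N^2-1)/4$, and there are at most $n$ nonempty groups. By the triangle inequality,
$$\sum_{|u|\le s}|u|\,\ell_u\ \ge\ \frac14\sum_{|v|>s}N_v(s)^2-\frac n4 .$$
Integrate against $ds/s^2$ over $[1,n)$. The left side gives at most $W$. If the children of $v$ have sizes $k_0\ge k_1\ge\cdots$, then $N_v(s)=\sum_{r:k_r\le s}k_r$, and
$$\int_1^{|v|}\frac{N_v(s)^2}{s^2}\,ds=\sum_{r,r'}\min(k_r,k_{r'})-|v|=2\sum_rrk_r .$$
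Summing over $v$ gives $W\ge nt/2-n/4$. The tree path from device $1$ to device $n$ shows that $W\ge n-1\ge n/2$. Together these imply $W\ge nt/3$.

**Step 2: $t$ is large.** A device is determined by its sequence of ranks, padded with zeros to length $H$. A nonnegative integer variable with mean $x$ has entropy at most $\varphi(x)=(1+x)\ln(1+x)-x\ln x$, and $\varphi$ is increasing and concave. Applying subadditivity of entropy to a uniformly random device gives
$$\ln n\le H\varphi(t/H). \tag{6}$$
Suppose $H\le\ln n$. Since $\varphi(1/2)<1$, we have $x:=t/H\ge1/2$. Then $\varphi(x)\le1+\ln(1+x)\le\ln(3ex)$, so $t\ge Hn^{1/H}/(3e)$. This holds for every tree, and hence $g\ge Hn^{1/H}/25$. The path has $\kappa=\cot^2(\pi/2n)\le n^2$, which proves the first claim.

For $H=\lceil C\ln n\rceil$ with $C$ fixed, (6) bounds $t/H$ below by a positive constant. This proves the second claim. ∎

### B.3 A single hierarchy: proof of Remark 3

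We use a topological argument in the spirit of [25]. Place $\theta_1,\dots,\theta_n$ evenly on the unit circle, so that $\langle\theta,L\theta\rangle\le4\pi^2/n$. Draw $T$ with straight edges at the positions attaining (1).

Suppose the tree path between every two consecutive devices $i,i+1$ has length less than $1$. It then lies in the open unit disc around $\theta_i$, which is convex and avoids the origin. The concatenation of these paths therefore winds once around the origin. This is impossible, because a closed walk in a tree contracts within the subtree it visits.

So one such path has length at least $1$. With $b=e_i-e_{i+1}$, Cauchy–Schwarz and Lemma 1 give
$$1\le\langle\theta,L_T\theta\rangle\langle b,L_T^+b\rangle\le g^2\cdot4\pi^2/n,$$
since $\langle b,L^+b\rangle\le1$. ∎

## C Polynomial-time Team Formation

The plan follows Räcke's use of distance embeddings inside multiplicative weights [14, 15]. We reroute flows as in [26] and use the matrix form of the update [27].

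On the space $\mathbf 1^\perp\oplus\mathbf 1^\perp$, of dimension $N=2(n-1)$, define
$$Y_T=L^{-1/2}L_TL^{-1/2}\ \oplus\ L^{1/2}L_T^+L^{1/2}\ \succeq0 .$$
Distortion $g$ means $\mathbb EY_T\preceq gI$.

### C.1 One hierarchy for one test

**Lemma 4.** *Let $\rho=\rho_1\oplus\rho_2\succ0$ have trace one. One can compute a hierarchy with $\operatorname{tr}(\rho Y_T)\le\beta$ in either of two forms:* (a) *depth at most $1+\log_2n$ and $\beta=O(\log n)$;* (b) *depth $H$ and $\beta=O(\kappa^{1/(2H)}\log n)$.*

*Proof.* Regard $\theta=L^{-1/2}\rho_1^{1/2}$ and $b=L^{1/2}\rho_2^{1/2}$ as $n\times n$ matrices. The rows $\theta_i$ are distinct and nonzero, $b$ is balanced, and
$$\operatorname{tr}(\rho Y_T)=\langle\theta,L_T\theta\rangle+\langle b,L_T^+b\rangle,\qquad\langle\theta,L\theta\rangle+\langle b,L^+b\rangle=1 .$$

Consider a tree with node positions $w_v$, where $w_i=\theta_i$. Let $\ell_v=\|w_v-w_{p(v)}\|$, and define its *cost* as $\sum_v\ell_v\|b(v)\|$. We have
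$$\inf_{c>0}\big(c\,\ell_v^2+\|b(v)\|^2/c\big)=2\ell_v\|b(v)\|.$$
By (1) and Lemma 1, we can therefore choose penalties with $\operatorname{tr}(\rho Y_T)\le2\,\mathrm{cost}+1$. It remains to find a tree of small cost.

Put $\phi=L^+b$ and $\omega(i,j)=a_{ij}\|\phi_i-\phi_j\|$. For a set $S$ of devices, $b(S)=\sum_{i\in S,j\notin S}a_{ij}(\phi_i-\phi_j)$. The triangle and Cauchy–Schwarz inequalities give
$$\|b(S)\|\le\omega(\partial S),\qquad\sum_{i<j}\omega(i,j)\|\theta_i-\theta_j\|\le\tfrac12 . \tag{7}$$

(a) Apply Proposition 1 to the points $\theta_i$, so that $\Lambda=O(\log n)$. In the tree of clusters, link each cluster to one of its largest children. This splits the tree into paths, each ending at a device. Contract each path to one node, place it at the point of that device, and attach the device to it by an edge of length zero.

Moving down to a new path at least halves the cluster size. The depth is thus at most $1+\log_2n$. If a non-root path begins at $S\in\mathcal P_k$, its node contains exactly the devices of $S$. This node and its parent are placed in one cluster of $\mathcal P_{k+1}$, so their edge has length at most $2^{k+1}$. By (7), the cost is at most $2\Lambda$.

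(b) Add the origin as a further point, with $\omega(i,0)=\|b_i\|/\sqrt\kappa$. We have
$$\|\theta\|^2\le\langle\theta,L\theta\rangle/\lambda_{\min},\qquad\|b\|^2\le\lambda_{\max}\langle b,L^+b\rangle .$$
Hence $\sum_i\omega(i,0)\|\theta_i\|\le1/2$, and Proposition 1 again gives $\Lambda=O(\log n)$.

Let $k_i$ be the highest level that separates $i$ from the origin, and let $\Delta=1+\lfloor\log_2\kappa^{1/(2H)}\rfloor$. For $1\le h<H$, let the tier-$h$ team of $i$ be its cluster at level $k_i-h\Delta$. All devices in this cluster have the same value of $k_i$. These teams therefore form a hierarchy, and each cluster of each level is used at most once. Place every team at one of its points and the root at the origin.

The edge above a team of level $k$ has length at most $2^{k+\Delta+1}$. By (7), these edges cost at most $2^{\Delta+1}\Lambda$ in total. The edge above device $i$ has length at most
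$$2^{k_i-(H-1)\Delta+1}\le2^{\Delta+1}2^{k_i}/\sqrt\kappa .$$
The device edges thus cost at most $2^{\Delta+1}\sum_i2^{k_i}\omega(i,0)\le2^{\Delta+1}\Lambda$. Finally, $2^\Delta\le2\kappa^{1/(2H)}$. ∎

### C.2 Combining the hierarchies: proof of Theorem 2

Put $\eta=1/(2N\beta)$ and $Z_0=0$. At step $t$, let $\rho'=e^{\eta Z_{t-1}}/\operatorname{tr}e^{\eta Z_{t-1}}$. Apply Lemma 4 to $\rho=(\rho'+I/N)/2$, and call the resulting matrix $Y_t$. Set $Z_t=Z_{t-1}+Y_t$.

Then $\operatorname{tr}(\rho'Y_t)\le2\beta$ and $\operatorname{tr}Y_t\le2N\beta$, so $0\preceq\eta Y_t\preceq I$. The Golden–Thompson inequality and $e^{\eta Y_t}\preceq I+(e-1)\eta Y_t$ give
$$\operatorname{tr}e^{\eta Z_t}\le\big(1+2(e-1)\eta\beta\big)\operatorname{tr}e^{\eta Z_{t-1}} .$$
After $J=\lceil N\ln N\rceil$ steps, the largest eigenvalue of $Z_J/J$ is at most
$$\frac{\ln N}{\eta J}+2(e-1)\beta\le2e\beta .$$
The uniform mixture of the $J$ hierarchies therefore has distortion $2e\beta$. ∎

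## D Risk of the Multi-tier Estimator (least-squares case)

We prove Theorem 3. Let $\Sigma=X^\top X$ and $A=L_T+\Sigma$. Then $\hat\theta-\theta=A^{-1}(X^\top\xi-L_T\theta)$.

(a) Assume $x\ne0$, and put $z=A^{-1}x$ and $s^2=\langle x,(L+\Sigma)^{-1}x\rangle$. Conditionally on $T$,
$$\mathbb E_\xi\langle x,\hat\theta-\theta\rangle^2=\langle z,\Sigma z\rangle+\langle z,L_T\theta\rangle^2\le\langle x,A^{-1}x\rangle\big(1+\langle\theta,L_T\theta\rangle\big).$$
Take square roots and apply Cauchy–Schwarz over $T$. By Lemma 2, the mean absolute error on $\Theta$ is at most $s\sqrt{g(1+g)}\le\sqrt2\,gs$.

For the benchmark we use the two-point method, as in [28]. Let $\theta^\circ=(L+\Sigma)^{-1}x/s$. Then $\pm\theta^\circ\in\Theta$, $\|X\theta^\circ\|\le1$ and $\langle x,\theta^\circ\rangle=s$. The two laws of $y$ are at total variation distance at most $\mathbb P(|N(0,1)|\le1)<0.69$. Every estimator therefore has mean absolute error at least $0.31s$ at one of the two points. Since $\sqrt2/0.31<5$, the claim follows.

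(b) The posterior mean is $(L+\Sigma)^{-1}X^\top y$. Its error has mean zero and covariance $(L+\Sigma)^{-1}$, so its risk is $r=\operatorname{tr}\Sigma(L+\Sigma)^{-1}$.

The variance term of $\hat\theta$ is $\operatorname{tr}(XA^{-1}X^\top)^2\le\operatorname{tr}\Sigma A^{-1}$. By Lemma 2, its expectation is at most $gr$.

The squared bias is at most $\min_u\{\|X(u-\theta)\|^2+\langle u,L_Tu\rangle\}$. Insert the minimizer for $L$ and average over $T$. The result is at most $g\langle\theta,\Sigma(L+\Sigma)^{-1}L\theta\rangle$. This form vanishes on common models, and its prior mean is
$$g\operatorname{tr}\big(\Sigma(L+\Sigma)^{-1}(I-\Pi_0)\big)=g(r-d),$$
because $\Pi_0\Sigma=\Pi_0(L+\Sigma)$. Adding the two terms gives at most $2gr$. ∎

## E Risk of the Multi-tier Estimator (convex case)

Write $K=(L+\mu\Pi_0)^{-1}$ and $S=\operatorname{tr}K$. The next lemma consists of the stability argument of [29, 10] and a standard testing bound.

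**Lemma 5.** *If $T$ has distortion $g$, then after rescaling its penalties and choosing $\nu$, (2) has expected excess risk at most $2gR\sqrt{mS}$. Moreover,*
$$\tfrac15R\sqrt{mS}\le\mathcal M\le2R\sqrt{mS}.$$

*Proof.* Minimize $\hat F(\theta)+\frac\tau2\langle\theta,A\theta\rangle$ for some $A\succ0$. Suppose that replacing one sample of device $i$ changes the minimizer by $\delta$. Strong convexity and the Lipschitz condition give $\tau\langle\delta,A\delta\rangle\le2\|\delta_i\|$. Also $\|\delta_i\|^2\le(A^{-1})_{ii}\langle\delta,A\delta\rangle$. Hence $\|\delta_i\|\le2(A^{-1})_{ii}/\tau$.

Exchanging each sample with an independent copy yields $\mathbb E[F(\hat\theta)-\hat F(\hat\theta)]\le2m\operatorname{tr}A^{-1}/\tau$. Thus, for each fixed $\theta$,
$$\mathbb EF(\hat\theta)-F(\theta)\le\frac\tau2\langle\theta,A\theta\rangle+\frac{2m}\tau\operatorname{tr}A^{-1}.$$
Take $\tau=2\sqrt{mS}/R$. The choice $A=L_T+\mu\Pi_0$ and Lemma 2 prove the first claim. The choice $A=K^{-1}$ proves the upper bound on $\mathcal M$.

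For the lower bound, take $d=n$, $s_i=RK_{ii}/\sqrt S$ and $\epsilon=1/(2\sqrt m)$. Draw independent uniform signs $\sigma_i$. Device $i$ has loss $|\theta_{ii}-zs_i|$, where $z=\sigma_i$ with probability $(1+\epsilon)/2$ and $z=-\sigma_i$ otherwise. The comparator with columns $\sigma_iRKe_i/\sqrt S$ is feasible and has $\theta_{ii}=\sigma_is_i$.

Clipping $\hat\theta_{ii}$ to $[-s_i,s_i]$ cannot increase the loss. After clipping, device $i$ contributes excess $m\epsilon(s_i-\sigma_i\hat\theta_{ii})$ over the comparator. The two laws of its sample have Kullback–Leibler divergence $m\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le0.55$. By Pinsker's inequality, $\mathbb E\,\sigma_i\hat\theta_{ii}\le0.6s_i$. The total expected excess is therefore at least $0.4\,m\epsilon\sum_is_i=R\sqrt{mS}/5$. ∎

### E.1 Upper bound: proof of Theorem 4

Theorem 1(a) and Lemma 5 give the factor $10H\kappa^{1/(2H)}$. To replace $\kappa$ by $n$, set $q=(n-1)/\operatorname{tr}L^+$ and
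$$L'=qL(q+L)^{-1}=qI-q^2(q+L)^{-1}.$$
The entries of $(q+L)^{-1}$ are positive by Lemma 3(a), so $L'$ is the Laplacian of a connected graph. We have $L'\preceq L$ and $L'^+=L^++(I-\Pi_0)/q$. It follows that $\operatorname{tr}L'^+=2\operatorname{tr}L^+$, and that $L'$ has condition number at most $1+q\operatorname{tr}L^+=n$.

The comparison class of $L'$ contains that of $L$. Run Algorithm 1 on $L'$ and apply Lemma 5. The expected excess risk is at most
$$2Hn^{1/(2H)}R\sqrt{2mS}\le15Hn^{1/(2H)}\mathcal M.\qquad∎$$

### E.2 Lower bound: proof of Theorem 5

**The graph.** Split the devices into two equal groups at level $0$. Split each level-$j$ group into $M$ equal groups at level $j+1$. There are $2M^j$ groups of size $M^{H-j}$ at level $j$, for $0\le j\le H$. Let $Q_j$ average over these groups, let $Q_{-1}=\Pi_0$, and put
$$L=\sum_{j=0}^HM^j(Q_j-Q_{j-1})=(I-\Pi_0)+\sum_{j=1}^H(M^j-M^{j-1})(I-Q_{j-1}).$$
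The second expression shows that $L$ is a graph Laplacian. The first gives $\kappa=M^H$ and $S\le2(H+1)$. By Lemma 5,
$$\mathcal M\le4H\sqrt m. \tag{8}$$

We also have $L^+=\sum_{j=0}^Hr_j(Q_j-\Pi_0)$, where $r_j=M^{-j}-M^{-j-1}$ for $j<H$ and $r_H=M^{-H}$. As in (5), the hierarchy of these groups with penalties $|v|/r_j$ satisfies $L_T=L$. Its depth is $H+1$, and Lemma 5 with $g=1$ proves part (b).

**The problem.** Put
$$\delta=\frac1{32H},\qquad P=\frac{\sqrt{mM}}{128H^{3/2}},\qquad\alpha_j=(nM^j)^{-1/2},\qquad\eta_j=\frac P{mn\alpha_j}.$$
For $0\le j<H$, create a *signal block* with one coordinate for each level-$j$ group. Let $e_i^j$ be the basis vector of the group containing $i$. For each device $i$, also create a *noise block* of $16m$ coordinates, and let $x_i$ be the restriction of $\theta_i$ to it.

A sample $z$ of device $i$ is a uniformly random basis vector of its noise block. The loss is
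$$f(\theta_i;z)=\sum_{j=0}^{H-1}\eta_j\big\|\theta_i^{(j)}-\alpha_je_i^j\big\|+\frac{\|x_i\|}{4\sqrt m}-\frac12\langle z,x_i\rangle,$$
where $\theta_i^{(j)}$ is the restriction to signal block $j$. This loss is convex. It is $1$-Lipschitz because $\sum_j\eta_j\le1/4$.

Since $\|\mathbb Ez\|=1/(4\sqrt m)$, the noise terms of device $i$ contribute at least $\sqrt m\|x_i\|/8$ to $F$. Thus $F\ge0$. Equality holds at the model that matches all signals and vanishes on the noise blocks.

Signal block $j$ of that model has squared norm $M^{-j}$ and lies in the range of $Q_j$, where $L+\Pi_0\preceq M^jI$. Each of the $H$ blocks therefore contributes at most $1$ to the constraint, and the model is feasible. The excess risk is $F(\hat\theta)$.

Fix any sample, any hierarchy of depth at most $H$ and any $\nu>0$. Let $A=L_T+\nu\Pi_0$. Suppose, for a contradiction, that $F(\hat\theta)\le\delta P$. Problem (2) separates over the blocks.

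**Step 1: the penalties are strong.** Let $\zeta_i$ be the sum of the samples of device $i$. Its entries are nonnegative integers with sum $m$, so $\|\zeta_i\|\ge\sqrt m$. After minimizing over the other rows of its noise block, $\hat x_i$ minimizes
$$\frac{\sqrt m}4\|x\|-\frac12\langle\zeta_i,x\rangle+\frac{\|x\|^2}{2(A^{-1})_{ii}} .$$
Hence $\|\hat x_i\|\ge(A^{-1})_{ii}\sqrt m/4$, and $F(\hat\theta)\ge m\operatorname{tr}A^{-1}/32$.

Lemma 1 with $b=I-\Pi_0$ gives
$$\operatorname{tr}A^{-1}\ge\operatorname{tr}L_T^+=\sum_v\frac{|v|(1-|v|/n)}{c_v}.$$
Therefore
$$\sum_{|v|\le n/2}\frac{|v|}{c_v}\le\frac{64\,\delta P}m. \tag{9}$$

**Step 2: each signal is held by an ancestor.** Let $u^j$ be signal block $j$ of $\hat\theta$, divided by $\alpha_j$. Its contribution to $F$ is $(P/n)\sum_i\|u_i^j-e_i^j\|$, so
$$\sum_i\|u_i^j-e_i^j\|\le\delta n .$$
Let $w^j$ attain (1) for $u^j$, and put $\ell_v=\|w_v^j-w_{p(v)}^j\|$. Comparing the objective on this block with its value $P$ at zero gives $\sum_vc_v\ell_v^2\le2PnM^j$.

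Set $t_j=8H^2M^{H-j-1}$, so that $1\le t_j\le n/2$. By Cauchy–Schwarz and (9),
$$\Big(\sum_{|v|\le t_j}|v|\,\ell_v\Big)^2\le t_j\cdot\frac{64\,\delta P}m\cdot2PnM^j=\delta^2n^2 .$$
Let $v_j(i)$ be the lowest ancestor of $i$ containing more than $t_j$ devices. It is a proper ancestor, and the triangle inequality gives
$$\sum_i\big\|w^j_{v_j(i)}-e_i^j\big\|\le2\delta n .$$
Call $i$ *good* if this distance is below $1/2$ for every $0\le j<H$. At most $4\delta Hn=n/8$ devices are not good. Distinct basis vectors are at distance $\sqrt2$, so two good devices with the same $v_j$ belong to the same level-$j$ group.

**Step 3: the ancestors are distinct.** Fix $1\le j<H$. Every device has at most $H$ proper ancestors. At most $Hn/t_{j-1}$ nodes can therefore contain more than $t_{j-1}$ devices. By Step 2, each of them equals $v_j(i)$ for at most $M^{H-j}$ good devices. The number of good devices with $v_j(i)=v_{j-1}(i)$ is thus at most
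$$\frac{Hn\,M^{H-j}}{t_{j-1}}=\frac n{8H}.$$

Discard these devices for all $j$. At least $3n/4$ good devices remain, and each has $H$ distinct proper ancestors $v_{H-1}(i),\dots,v_0(i)$. Since the depth is at most $H$, $v_0(i)$ is the root for all of them. By Step 2, they all belong to one level-$0$ group. That group has only $n/2$ devices, a contradiction.

**Combining the bounds.** We conclude that
$$F(\hat\theta)>\delta P=2^{-12}H^{-5/2}\sqrt{mM}.$$
Together with (8) and $\sqrt M=\kappa^{1/(2H)}$, this proves part (a). ∎
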